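\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic,thmtools,thm-restate,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\PRW}{\mathcal{P}}
\newcommand{\SRW}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On Approximating Max-Sliced and Projection Robust\\ Wasserstein Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The projection robust Wasserstein distance compares two samples in the $k$-dimensional projection where they are furthest apart. The case $k=1$ is the max-sliced Wasserstein distance. These distances are computed in practice by local search or by convex relaxation, and it has been open how well they can be approximated in polynomial time. We settle this question for every fixed $k$: for samples of $n$ points, the best approximation ratio is $n^{\min\{1/2,\,2/k\}}$, up to a factor $n^{\eps}$. We show that any smaller exponent is NP-hard to achieve, and that rounding the semidefinite relaxation of Paty and Cuturi attains the optimal exponent. The same exponent gives the worst-case gap of that relaxation.
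\end{abstract}

\section{Introduction}
Generative modeling, two-sample testing and domain adaptation all require a way to measure how far apart two samples are. The Wasserstein distance is a natural choice, because it reflects the geometry of the data. For multisets $X=\{x_1,\ldots,x_n\}$ and $Y=\{y_1,\ldots,y_n\}$ in $\R^d$, it is
\[W(X,Y)=\sqrt{\cost(X,Y)/n},\qquad\cost(X,Y)=\min_{\pi}\sum_{i=1}^n|x_i-y_{\pi(i)}|^2,\]
where $\pi$ ranges over permutations. Its main drawback is that the number of samples needed to estimate it grows exponentially with $d$.

A standard remedy is to project the data first. The \emph{projection robust Wasserstein distance}~\cite{PC19,NR22} is
\[\PRW_k(X,Y)=\max_{U\in\R^{k\times d},\ UU^\top=I_k}W(UX,UY),\]
and $\PRW_1$ is the \emph{max-sliced Wasserstein distance}~\cite{DHS19}. The exponent in the sample complexity now depends on $k$ instead of $d$, so $k$ is taken to be a small constant.

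\paragraph{Computing the distance.}
The statistical benefit comes with a nonconvex max-min problem. Paty and Cuturi~\cite{PC19} therefore replaced $\PRW_k$ by the convex relaxation
\[\SRW_k(X,Y)=\max_{0\preceq\Omega\preceq I,\ \tr\Omega=k}W(\Omega^{1/2}X,\Omega^{1/2}Y)\ \ge\ \PRW_k(X,Y).\]
Lin, Fan, Ho, Cuturi and Jordan~\cite{LFH20} cautioned that solutions of the relaxation need not be good solutions of the original problem. They gave algorithms that find stationary points instead. Wang, Boedihardjo and Xie~\cite{WBX25} proved NP-hardness of exact computation for $k=1$ and bounded the rank of an optimal $\Omega$. None of these results says how close to $\PRW_k$ an efficient algorithm can get. They are consistent with a polynomial-time approximation scheme.

\subsection{Our Contributions and Technical Overview}
We determine the optimal exponent of the approximation ratio for every fixed $k\ge1$. It is
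\[\gamma_k=\min\left\{\frac12,\frac2k\right\}.\]
Throughout, $n$ and $d\ge k$ are part of the input.

\paragraph{Hardness of approximation.}
Our main result is the following lower bound.
\begin{restatable}{theorem}{thmhard}\label{thm:hard}
For every fixed $k\ge1$ and $\eps\in(0,\gamma_k)$, it is NP-hard to approximate $\PRW_k$ within a factor $n^{\gamma_k-\eps}$.
\end{restatable}
The reduction is deterministic, and it applies even when only the value is requested. We first turn a 3-CNF formula into a $k$-dimensional surface, which we call a \emph{fence}. If the formula is satisfiable, some projection keeps the whole fence away from the origin. Otherwise, the kernel of every projection meets the fence.

The two samples that we build agree except for one point each, so only one unit of mass has to move. Since the cost is quadratic, moving it along a finely subdivided path of shared points is almost free. For $k\ge2$ we arrange the shared points into two trees, with the unit of mass at one root and its destination at the other. Differences between leaves of the two trees form a $\delta$-net of the fence. For an unsatisfiable formula, every projection therefore makes the trees almost touch, and the mass crosses cheaply.

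The net has about $\delta^{-k}$ points. By splitting binary digits between the two trees, we need only $\delta^{-k/2}$ leaves in each, and most edges are very short. Subdividing the long edges takes $\delta^{-2}$ points. These two counts give the two branches of $\gamma_k$.

\paragraph{Approximation algorithms.}
A standard random projection argument, applied to a solution of the relaxation, matches Theorem~\ref{thm:hard} when $k\ge4$.
\begin{restatable}{theorem}{thmlarge}\label{thm:large}
For every fixed $k\ge1$, a randomized polynomial-time algorithm outputs $U\in\R^{k\times d}$ with orthonormal rows such that, with probability at least $\frac23$,
\[\PRW_k(X,Y)\le\SRW_k(X,Y)\le O(n^{2/k})\cdot W(UX,UY).\]
\end{restatable}
For the max-sliced distance this ratio is only $n^2$. A second algorithm matches Theorem~\ref{thm:hard} in the remaining cases $k\le3$.
\begin{restatable}{theorem}{thmsmall}\label{thm:small}
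For every fixed $k\ge1$ and $\eps>0$, a randomized polynomial-time algorithm outputs $U\in\R^{k\times d}$ with orthonormal rows such that, with probability at least $\frac23$,
\[\PRW_k(X,Y)\le\SRW_k(X,Y)\le O(n^{1/2+\eps})\cdot W(UX,UY).\]
\end{restatable}
This algorithm sketches the solution of the relaxation into a large constant dimension, and then keeps the best of many random directions. For the analysis, we must turn cheap matchings of the one-dimensional projections into a cheap matching of the points themselves. A Fourier estimate bounds the sum, over the cells of a grid, of the squared local halfspace discrepancies of $X$ against $Y$. An integral identity extends the bound from halfspaces to random polytopes. The Lov\'asz local lemma then gives partitions whose cells have small squared imbalances. Imbalances are integers, so few points lack a partner in their own cell, and we can match the samples scale by scale.

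\paragraph{The gap of the relaxation.}
Our constructions also determine the quality of the relaxation, with no complexity assumption.
\begin{restatable}{corollary}{corgap}\label{cor:gap}
Fix $k\ge1$ and $\eps>0$. All samples of size $n$ satisfy $\SRW_k\le O(n^{\gamma_k+\eps})\cdot\PRW_k$. For infinitely many $n$, there are samples with $\SRW_k>n^{\gamma_k-\eps}\cdot\PRW_k$.
\end{restatable}

\subsection{Related Work}
The closest work is~\cite{WBX25}, which studies a kernel version of $\PRW_1$. Its hardness result concerns exact computation, and its guarantee for the relaxation is that some optimal solution has rank $O(\sqrt n)$. The Riemannian methods of~\cite{LFH20,HML21} converge to approximately stationary points. Niles-Weed and Rigollet~\cite{NR22} proved a statistical query lower bound for estimation in a spiked model, which concerns a restricted class of algorithms.

Inequalities between Wasserstein distances and their sliced versions have been studied extensively~\cite{BG24,CFMW25,NS26,Zig26}. For general measures on a ball they are of H\"older type, so they do not give approximation ratios. For $n$-point samples, Dym et al.~\cite{DWT25} studied embeddings by sorted one-dimensional projections, and bounded the distortion between roughly $\sqrt n$ and $n^2$. Our rounding needs a bound near $\sqrt n$, which we prove in Section~\ref{sec:ms}. That proof builds on two classical ideas: Fourier estimates for discrepancy~\cite{BC87}, and bounds on transport cost by imbalances at all scales, as in~\cite{WB19,Zig26}.

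The factor $n^{2/k}$ for random projections comes from~\cite{JL84,Mat90}. Matou\v{s}ek and Sidiropoulos~\cite{MS10} proved hardness within $n^{\Omega(1/k)}$ for the different problem of embedding a metric into $\R^k$ with minimum distortion. Karnin et al.~\cite{KLL12} encoded clauses as vectors that a hyperplane must avoid, in order to rule out an approximation scheme for the furthest hyperplane problem. The fence is a continuous, $k$-dimensional encoding of this kind.

\subsection{Preliminaries}
We write $|\cdot|$ for the Euclidean norm, $\|\Phi\|$ for the operator norm, and $B(z,r)$ for a closed ball. Unions of multisets keep multiplicities. As is customary for Gaussian rounding, we describe algorithms in exact real arithmetic.

\subsubsection{Projections and Matchings}
\begin{observation}\label{obs:rows}
If $\Phi$ has $d$ columns and at most $k$ rows, we can compute $U\in\R^{k\times d}$ with orthonormal rows such that $W(\Phi X,\Phi Y)\le\|\Phi\|\cdot W(UX,UY)$.
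\end{observation}
\begin{proof}
Choose $U$ whose row space contains that of $\Phi$. Then $|\Phi v|=|\Phi U^\top Uv|\le\|\Phi\|\,|Uv|$ for all $v$.
\end{proof}

\begin{observation}\label{obs:path}
Let $X=Z\cup\{\alpha\}$ and $Y=Z\cup\{\beta\}$, and let $\Phi$ be linear.
\begin{enumerate}
\item If $p_1,\ldots,p_r$ are distinct members of the multiset $Z$, $p_0=\alpha$ and $p_{r+1}=\beta$, then $\cost(\Phi X,\Phi Y)\le\sum_{i=0}^r|\Phi(p_{i+1}-p_i)|^2$.
\item If $Z\cup\{\alpha,\beta\}$ is partitioned into $A\ni\alpha$ and $B\ni\beta$, then $\cost(\Phi X,\Phi Y)\ge\min_{a\in A,b\in B}|\Phi(a-b)|^2$.
\end{enumerate}
\end{observation}
\begin{proof}
For the first claim, match $p_i$ to $p_{i+1}$ and every other point to itself. For the second, $X$ has more members in $A$ than $Y$ does, so every matching joins $A$ to $B$.
\end{proof}

By duality for the assignment problem, $n\SRW_k^2$ is the maximum of $\sum_ia_i+\sum_jb_j$ subject to $a_i+b_j\le(x_i-y_j)^\top\Omega(x_i-y_j)$, $0\preceq\Omega\preceq I$ and $\tr\Omega=k$. This is a semidefinite program of polynomial size, and its value is at least $\frac kd\cost(X,Y)$. Hence we can find in polynomial time a feasible $\Omega$ with
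\begin{equation}\label{eq:sdp}
W(\Omega^{1/2}X,\Omega^{1/2}Y)\ge\SRW_k(X,Y)/2.
\end{equation}

\subsubsection{Analytic and Probabilistic Tools}
For a function or measure $u$ on $\R^q$, let $\widehat u(\xi)=\int e^{-\mathrm{i}\xi\cdot x}\,du(x)$. We write $\|u\|_{TV}$ for the total variation norm. The Sobolev norms are given by $\|u\|_{(r)}^2=\int|\widehat u(\xi)|^2(1+|\xi|^2)^r\,d\xi$.

\begin{lemma}\label{lem:sobolev}
Let $r\ge0$ be an integer, and let $z$ range over a translate of $\mathbb Z^q$. Suppose each $\psi_z$ is smooth and supported in a ball of fixed radius around $z$, with derivatives up to order $r$ bounded uniformly in $z$. Then $\sum_z\|\psi_z\tau\|_{(-r)}^2\le C\|\tau\|_{(-r)}^2$ for all $\tau\in L^2$, with $C$ independent of $\tau$ and of the translate.
\end{lemma}
\begin{proof}
The product rule and bounded overlap give $\|\sum_z\psi_zv_z\|_{(r)}^2\le C\sum_z\|v_z\|_{(r)}^2$. The claim is the dual inequality.
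\end{proof}

\begin{theorem}[Lov\'asz local lemma~\cite{EL75}]\label{thm:lll}
Consider finitely many events, each determined by a subset of a family of independent random variables. Suppose each event shares variables with at most $D\ge1$ others and has probability at most $\frac1{4D}$. Then with positive probability none of them occurs.
\end{theorem}

\section{Projection Robust Wasserstein Distance}
In this section, implicit constants depend only on $k$ unless we say otherwise.

\subsection{Lower Bounds}
We reduce from 3-SAT with three distinct variables per clause. Let $N$ be the number of variables, and let $m$ be the number of variables plus clauses. An assignment is a vector $\omega\in\{\pm1\}^N$. We represent a clause by the vector $z\in\{0,\pm1\}^N$ of the signs of its literals. Thus $z\cdot\omega=-3$ if $\omega$ violates the clause, and $z\cdot\omega\ge-1$ otherwise.

We work in $\R^k\times\R^N$ and write points as $(t,z)$. The two factors have standard bases $e_1,\ldots,e_k$ and $f_1,\ldots,f_N$. The \emph{fence} $\Gamma$ consists of the following points.
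\begin{itemize}
\item For each variable $j$, the points $(t,\lambda f_j)$ with $\|t\|_\infty=2$ and $\lambda\in[0,1]$.
\item For each variable $j$, the points $(t,f_j)$ with $\|t\|_\infty\le2$, $\|t-e_1\|_\infty\ge\frac14$ and $\|t+e_1\|_\infty\ge\frac14$.
\item For each clause $z$, the points $(t,z)$ with $\|t-3e_1\|_\infty\le1$.
\end{itemize}
So each variable contributes the sides and the lid of a box, and the lid has one window for each truth value. To an assignment $\omega$ we associate the map
\[\Phi_\omega(t,z)=t+(z\cdot\omega)e_1,\qquad\|\Phi_\omega\|=\sqrt{N+1}.\]

\begin{lemma}\label{lem:fence}
If $\omega$ satisfies the formula, then $|\Phi_\omega a|\ge\frac14$ for all $a\in\Gamma$. If the formula is unsatisfiable, then for every linear $\Phi:\R^{k+N}\to\R^k$ and every $v\in\R^k\times\{0\}$ with $\|v\|_\infty\le\frac1{16}$, some $a\in\Gamma$ has $\Phi a=\Phi v$.
\end{lemma}
\begin{proof}
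Suppose $\omega$ is satisfying. For the three kinds of points, $\|\Phi_\omega a\|_\infty$ is at least $2-1$, at least $\frac14$, and at least $2+z\cdot\omega\ge1$, respectively.

Now suppose the formula is unsatisfiable and no $a\in\Gamma$ has $\Phi a=\Phi v$. Fix $j$. The space of points $(t,\lambda f_j)$ has dimension $k+1$, so it contains a nonzero vector of $\ker\Phi$, which we may take to have $\lambda\ge0$. The ray from $v$ in this direction leaves the box $[-2,2]^k\times[0,1]$ through a side or through the lid. The exit point has the same image as $v$, so it must lie in a window. Subtracting $v$ gives a vector $(t_j,f_j)\in\ker\Phi$ and a sign $\omega_j$ with
\[\|t_j+\omega_je_1\|_\infty\le\tfrac14+\tfrac1{16}=\tfrac5{16}.\]
The assignment $\omega$ violates some clause $z$. The kernel vector $\sum_jz_j(t_j,f_j)=(t,z)$ then has $\|t-3e_1\|_\infty\le\frac{15}{16}$. Adding $v$ gives a point of $\Gamma$ with the same image as $v$, a contradiction.
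\end{proof}

Let $\rho=\frac1{32k}$. Cutting along the grid of width $\rho$ writes $\Gamma$ as a union of $O(m)$ \emph{patches}
\[c_i+\rho E_i[0,1]^k,\qquad i=1,2,\ldots,\]
where the columns of $E_i$ are $k$ distinct coordinate vectors. We now turn the patches into samples.

\begin{lemma}\label{lem:reduction}
Let $L\ge1$ be an integer, $\delta=4^{-L}$ and $\kappa=\max\{k,4\}$. In time polynomial in $m$ and $2^L$, we can construct rational samples $X,Y$ in $\R^{k+N}$ of size $n=O(m^3L\,2^{\kappa L})$ such that:
\begin{enumerate}
\item if the formula is satisfiable, then $n\PRW_k(X,Y)^2\ge\frac1{64(N+1)}$;
\item if it is unsatisfiable, then $n\PRW_k(X,Y)^2\le(2L+5)\delta^2$;
\item in both cases, $\cost(X,Y)\ge\frac1{64}$.
\end{enumerate}
\end{lemma}
\begin{proof}
The samples have the form $X=Z\cup\{\alpha\}$ and $Y=Z\cup\{\beta\}$. By Observation~\ref{obs:rows}, the first claim follows once we show $\cost(\Phi_\omega X,\Phi_\omega Y)\ge\frac1{64}$ for a satisfying $\omega$.

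\medskip\noindent\emph{The case $k=1$.}
Each patch is a segment. Let $Z$ consist of equally spaced points on each patch, at spacing at most $\delta^2$ and including the endpoints. Then $n=O(m\,16^L)$. Put $\alpha=-e_1/16$ and $\beta=e_1/16$.

If $\omega$ is satisfying, then $\Phi_\omega Z$ avoids $(-\frac14,\frac14)$. Partition the points by the sign of their image. The images of the two parts are at distance at least $\frac18$, so Observation~\ref{obs:path} gives the first claim. Every point of $\Gamma$ has norm at least $1$, so $\alpha$ is at distance at least $\frac18$ from $Y$. This gives the third claim.

Suppose the formula is unsatisfiable, and let $U$ be a unit row vector. The interval $I$ between $U\alpha$ and $U\beta$ has length at most $\frac18$. By Lemma~\ref{lem:fence} it is contained in $U\Gamma$, so each of its points is within $\delta^2/2$ of $UZ$. Hence $UZ$ cuts $I$ into gaps of length at most $\delta^2$. The squared gaps sum to at most $\delta^2$, and Observation~\ref{obs:path} gives the second claim.

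\medskip\noindent\emph{Construction for $k\ge2$.}
Call the coordinate $t_2$ the \emph{height}. If $c_i$ has negative height, replace $(c_i,E_i)$ by $(-c_i,-E_i)$. This preserves the first part of Lemma~\ref{lem:fence}, and the second part with $v=0$. Now every $c_i$ has height in $[0,2]$.

Let $K$ be the rooted tree of depth $L$ whose vertices at depth $j$ are the sequences $(a_1,\ldots,a_j)$ with $a_l\in\{0,1\}^k$. Place this vertex at $\sum_{l\le j}4^{-l}a_l\in[0,\frac13]^k$, and draw edges as segments. Let $o_i=10i\,e_1$. We define two trees.
\begin{itemize}
\item The tree $A$ has root $\alpha=3e_2$. For each $i$, a \emph{root edge} joins $\alpha$ to the point at height $3$ directly above $o_i+c_i$. A vertical \emph{stem} joins that point to $o_i+c_i$, where we attach the copy $o_i+c_i+2\rho E_iK$ of $K$.
\item The tree $B$ has root $\beta=-e_2$. For each $i$, a root edge joins $\beta$ to $o_i-e_2$. A stem joins that point to $o_i$, where we attach $o_i-\rho E_iK$.
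\end{itemize}
Subdivide each edge of length $\lambda$ into $\max\{1,\lceil\lambda^2/\delta^2\rceil\}$ equal parts. The squared lengths of the parts of an edge sum to at most $\delta^2$. Let $Z$ be the multiset of all vertices of the subdivided trees other than the two roots.

A copy of $K$ has $2^{kj}$ edges at depth $j$, each of length at most $4^{-j}$. It therefore contributes at most $\sum_{j=1}^L2^{kj}16^{L-j}\le L2^{\kappa L}$ points. The $O(m)$ root edges and stems have length $O(m)$, and contribute $O(m^316^L)$ points in total. This proves the bound on $n$.

\medskip\noindent\emph{Separation.}
Let $\Psi$ be either $\Phi_\omega$ for a satisfying $\omega$, or the identity. In both cases, $\Psi$ fixes $e_1$ and $e_2$, preserves height, and sends coordinate vectors to unit vectors. Also $|\Psi c_i|\ge\frac14$, and the first coordinate of $\Psi c_i$ has absolute value at most $7$. The image of a copy of $K$ stays within $\rho k=\frac1{32}$ of the image of its point of attachment. We claim that $|\Psi(a-b)|\ge\frac18$ for all $a\in A$ and $b\in B$.

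All of $A$ has height at least $-\frac1{32}$, and all of $B$ has height at most $\frac1{32}$. The root edges have heights $3$ and $-1$, so the claim holds if $a$ or $b$ is on a root edge. Otherwise, if $a$ and $b$ belong to different patches, the first coordinates of their images differ by at least $10-7-\frac1{16}$. If they belong to the same patch $i$, then $\Psi(a-b)$ is within $\frac1{16}$ of $\Psi c_i+he_2$ for some $h\ge0$. Since $\Psi c_i$ has nonnegative height, $|\Psi c_i+he_2|\ge|\Psi c_i|\ge\frac14$. This proves the claim, and Observation~\ref{obs:path} gives the first and third statements of the lemma.

\medskip\noindent\emph{Unsatisfiable formulas.}
Let $U$ have $k$ orthonormal rows. By Lemma~\ref{lem:fence}, $U(c_i+\rho E_iy)=0$ for some $i$ and some $y\in[0,1]^k$. Expanding $y$ in base $4$ gives
\[y=\sum_{l=1}^L4^{-l}(2a_l+b_l)+y',\qquad a_l,b_l\in\{0,1\}^k,\quad\|y'\|_\infty\le\delta.\]
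Consider the leaves
\[a=o_i+c_i+2\rho E_i\sum_l4^{-l}a_l\in A,\qquad b=o_i-\rho E_i\sum_l4^{-l}b_l\in B.\]
Then $|U(a-b)|=|\rho UE_iy'|\le\delta$. Walk from $\alpha$ to $a$ in $A$, jump to $b$, and walk to $\beta$ in $B$. This path uses $2(L+2)$ subdivided edges and one jump. By Observation~\ref{obs:path}, $\cost(UX,UY)\le(2L+5)\delta^2$.
\end{proof}

It remains to choose the depth $L$.
\thmhard*
\begin{proof}
Apply Lemma~\ref{lem:reduction} with $L=\lceil\eps^{-1}\log_2m\rceil$, which takes polynomial time. The bounds on $\PRW_k$ in the two cases differ by a factor $\Omega(4^L/\sqrt{mL})$. Since $\gamma_k=2/\kappa\le\frac12$ and $2^{\kappa\eps L}\ge m^4$,
\[n^{\gamma_k-\eps}=O\big(\sqrt{m^3L}\cdot4^L\cdot m^{-4}\big).\]
For large $m$ this is smaller than the gap, so such an approximation decides satisfiability.
\end{proof}

\subsection{\texorpdfstring{$O(n^{2/k})$}{O(n\^{}(2/k))}-Approximation Algorithm}
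Both of our algorithms apply a Gaussian sketch to a solution of the relaxation.
\begin{lemma}\label{lem:sketch}
Let $\Omega$ be feasible and satisfy \eqref{eq:sdp}. Let $G\in\R^{q\times d}$ have independent standard Gaussian entries, and put $\Phi=G\Omega^{1/2}$. With probability at least $0.8$,
\[\|\Phi\|\le\sqrt{10qk}\qquad\text{and}\qquad W(\Phi X,\Phi Y)\ge\tfrac12(10n^2)^{-1/q}\,\SRW_k(X,Y).\]
\end{lemma}
\begin{proof}
We have $\E\|\Phi\|_F^2=qk$, so the first bound fails with probability at most $0.1$. For a unit vector $v$, the coordinates of $Gv$ are independent standard Gaussians, so $\Pr[|Gv|<\tau]\le\tau^q$. Take $\tau=(10n^2)^{-1/q}$. By a union bound, with probability at least $0.9$ all pairs satisfy $|\Phi(x_i-y_j)|\ge\tau|\Omega^{1/2}(x_i-y_j)|$. The second bound then follows from \eqref{eq:sdp}.
\end{proof}

Taking $q=k$ and applying Observation~\ref{obs:rows} to $\Phi$ yields:
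\thmlarge*

\section{Max-Sliced Wasserstein Distance}\label{sec:ms}
We now show that a single direction achieves the ratio $n^{1/2+\eps}$. The procedure is Algorithm~\ref{alg:ms}.

\begin{algorithm}[!htb]
\caption{Rounding to one direction}\label{alg:ms}
\begin{algorithmic}[1]
\REQUIRE Samples $X,Y$ of size $n$ in $\R^d$, dimension $k$, parameter $\eps>0$
\ENSURE $U\in\R^{k\times d}$ with orthonormal rows
\STATE Let $q$ be the least odd integer that is at least $\max\{3,4/\eps\}$, and let $T$ be as in Lemma~\ref{lem:compare}
\STATE Compute a feasible $\Omega$ satisfying \eqref{eq:sdp}
\STATE Draw a standard Gaussian $G\in\R^{q\times d}$ and set $\Phi\gets G\Omega^{1/2}$
\STATE Among $\lceil6T\rceil$ independent uniform unit vectors $\theta\in\R^q$, keep one maximizing $W(\theta^\top\Phi X,\theta^\top\Phi Y)$
\STATE Return $U$ whose row space contains $\theta^\top\Phi$
\end{algorithmic}
\end{algorithm}

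The analysis rests on the following inequality in constant dimension.
\begin{lemma}\label{lem:compare}
For every odd $q\ge3$ there is a constant $C$ with the following property. Let $X,Y$ be samples of size $n\ge2$ in $\R^q$, let $\theta$ be a uniform unit vector, and put $T=Cn(\log_2n)^C$. Then
\[\cost(X,Y)\le T\cdot\E_\theta\cost(\theta^\top X,\theta^\top Y).\]
\end{lemma}

In Sections~\ref{sec:local}--\ref{sec:match}, the samples lie in $\R^q$, and $\lesssim$ and $O(\cdot)$ hide constants that depend only on $q$. Define
\[\sigma=\sum_i\delta_{x_i}-\sum_i\delta_{y_i},\qquad\mathcal E=\E_\theta\cost(\theta^\top X,\theta^\top Y).\]
Let $\pi_\theta$ match the projections in sorted order, with ties broken by index, and put $\ell_i(\theta)=\theta\cdot(y_{\pi_\theta(i)}-x_i)$. Sorted matchings are optimal on the line, so $\mathcal E=\sum_i\E_\theta\ell_i^2$. Moreover, for $r\ge0$,
\begin{equation}\label{eq:fourier}
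\widehat\sigma(r\theta)=\sum_ie^{-\mathrm{i}r\theta\cdot x_i}\big(1-e^{-\mathrm{i}r\ell_i(\theta)}\big).
\end{equation}

\subsection{Local Halfspace Discrepancy}\label{sec:local}
Let $R=3q$. Fix a smooth $\chi:\R^q\to[0,1]$ that equals $1$ on $B(0,R)$ and is supported in $B(0,2R)$. Put $\chi_z(x)=\chi(x-z)$. For a finite complex measure $u$ supported in $B(z,2R)$, define
\[D_u(\theta,t)=u(\{x:\theta\cdot x\le t\}),\qquad N_z(u)=\int_{\mathcal W_z}|D_u|.\]
Here $\mathcal W_z=\{(\theta,t):|t-\theta\cdot z|\le3R\}$, with the uniform probability measure on $\theta$ and Lebesgue measure on $t$. We combine these local discrepancies into the seminorm
\[\|\tau\|_*=\Big(\sum_{z\in\mathbb Z^q}N_z(\chi_z\tau)^2\Big)^{1/2}.\]
Let $\mathsf A\tau=\operatorname{div}(x\tau)$. In polar coordinates $\xi=r\theta$, its Fourier transform is $-r\partial_r\widehat\tau$.

\begin{lemma}\label{lem:pencil}
Let $s=\frac{q+1}2$. If $\tau$ is smooth and $\tau,\mathsf A\tau\in L^2$, then for every $\Lambda>0$,
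\[\|\tau\|_*^2\lesssim\Lambda^{-1}\|\tau\|_{(-s)}^2+\Lambda\big(\|\tau\|_{(-s-1)}^2+\|\mathsf A\tau\|_{(-s-1)}^2\big).\]
The same bound holds if $\mathbb Z^q$ is replaced by any translate in the definition of $\|\cdot\|_*$.
\end{lemma}
\begin{proof}
Let $u$ be smooth and supported in $B(z,2R)$, and put $F_u(\theta,t)=\int(t-\theta\cdot x)_+\,u(x)\,dx$. We first show that
\begin{equation}\label{eq:radon}
\|D_u\|_{L^2(\mathcal W_z)}\lesssim\|u\|_{(-s)},\qquad\|F_u\|_{L^2(\mathcal W_z)}\lesssim\|u\|_{(-s-1)}.
\end{equation}
For $j\in\{0,1\}$, let $h_j(t)$ be $t^j\one_{t\ge0}$ times a fixed smooth, compactly supported function equal to $1$ on $[-5R,5R]$. Integration by parts gives $|\widehat h_j(r)|\lesssim(1+|r|)^{-j-1}$. On $\mathcal W_z$, the functions $D_u(\theta,\cdot)$ and $F_u(\theta,\cdot)$ are the convolutions of $h_0$ and $h_1$ with the projection of $u$ onto $\theta$. This projection has Fourier transform $r\mapsto\widehat u(r\theta)$. By Plancherel's theorem and polar coordinates, the squared left sides of \eqref{eq:radon} are at most a constant times
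\[\int|\widehat u(\xi)|^2(1+|\xi|)^{-2j-2}|\xi|^{1-q}\,d\xi.\]
The region $|\xi|\ge1$ contributes $O(\|u\|_{(-s-j)}^2)$. For $|\xi|\le1$, the value $\widehat u(\xi)$ is the pairing of $u$ with $\chi((x-z)/2)e^{-\mathrm{i}\xi\cdot x}$, whose $\|\cdot\|_{(s+1)}$ norm is bounded. So $|\widehat u(\xi)|\lesssim\|u\|_{(-s-1)}$ there. Since $|\xi|^{1-q}$ is integrable near the origin, \eqref{eq:radon} follows.

Next, integration by parts gives $F_{\mathsf Au}(\theta,t)=\int(\theta\cdot x)\one_{\theta\cdot x\le t}\,u(x)\,dx$. Hence
\begin{equation}\label{eq:moment}
t\,D_u=F_{u+\mathsf Au}.
\end{equation}
Write $w=1+|z|$. Since $q\ge3$, a coordinate of $\theta$ has bounded density. So for every $t$ we have $\Pr_\theta[|t-\theta\cdot z|\le3R]\lesssim1/w$, and therefore
\[\int_{\mathcal W_z}\frac1{1+\Lambda^2t^2/w^2}\lesssim\frac1\Lambda.\]
The Cauchy--Schwarz inequality, \eqref{eq:moment} and \eqref{eq:radon} now give
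\[N_z(u)^2\lesssim\frac1\Lambda\int_{\mathcal W_z}\Big(1+\frac{\Lambda^2t^2}{w^2}\Big)|D_u|^2\lesssim\Lambda^{-1}\|u\|_{(-s)}^2+\Lambda\Big\|\frac{u+\mathsf Au}{w}\Big\|_{(-s-1)}^2.\]
Take $u=\chi_z\tau$, so that $\mathsf Au=\chi_z\mathsf A\tau+(x\cdot\nabla\chi_z)\tau$. The functions $\chi_z$, $\chi_z/w$ and $(x\cdot\nabla\chi_z)/w$ have derivatives bounded uniformly in $z$. Since $s$ is an integer, we may sum over $z$ using Lemma~\ref{lem:sobolev}.
\end{proof}

We apply this bound to each summand of \eqref{eq:fourier}, with the origin moved to $x_i$.
\begin{lemma}\label{lem:local}
For every $\eta\in(0,\frac12)$, we have $\|\sigma\|_*\lesssim\log(1/\eta)\sqrt{n\mathcal E}+\eta n$.
\end{lemma}
\begin{proof}
Fix a smooth $b:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Let $b_0=b$ and $b_j(r)=b(r/2^j)-b(r/2^{j-1})$ for $j\ge1$. Define $\tau_{ij}$ by
\[\widehat{\tau_{ij}}(r\theta)=b_j(r)\big(1-e^{-\mathrm{i}r\ell_i(\theta)}\big).\]
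This transform is bounded and compactly supported, so $\tau_{ij}$ is smooth and in $L^2$. It is only measurable in $\theta$, but it is smooth in $r$. Integration by parts along rays shows that $-r\partial_r\widehat{\tau_{ij}}$ is the transform of $\mathsf A\tau_{ij}$ as a distribution.

Put $\Lambda=2^j$. Both $\widehat{\tau_{ij}}$ and $r\partial_r\widehat{\tau_{ij}}$ are $O(\Lambda|\ell_i(\theta)|)$. They are supported on a set of volume $O(\Lambda^q)$ on which $1+|\xi|=\Theta(\Lambda)$. As $2s=q+1$,
\[\|\tau_{ij}\|_{(-s)}^2\lesssim\Lambda\,\E\ell_i^2,\qquad\|\tau_{ij}\|_{(-s-1)}^2+\|\mathsf A\tau_{ij}\|_{(-s-1)}^2\lesssim\Lambda^{-1}\E\ell_i^2.\]
Lemma~\ref{lem:pencil}, for the lattice $\mathbb Z^q-x_i$, gives $\|\tau_{ij}(\cdot-x_i)\|_*\lesssim(\E\ell_i^2)^{1/2}$.

Let $J=\lceil\log_2(1/\eta)\rceil$, and let $\phi$ have Fourier transform $b(|\xi|/2^J)$. By \eqref{eq:fourier}, $\sigma*\phi=\sum_i\sum_{j=0}^J\tau_{ij}(\cdot-x_i)$. Hence
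\[\|\sigma*\phi\|_*\lesssim J\sum_i(\E\ell_i^2)^{1/2}\le J\sqrt{n\mathcal E}.\]
For the remainder, note that $\|\delta_x-\delta_{x+h}\|_*\lesssim|h|$, because only $O(1)$ lattice points contribute and each contributes $O(|h|)$. The function $\phi$ is a rescaled Schwartz function with $\int\phi=1$ and $\int|h||\phi(h)|\,dh\lesssim\eta$. By the triangle inequality, $\|\sigma-\sigma*\phi\|_*\lesssim\eta n$.
\end{proof}

\subsection{From Halfspaces to Polytopes}
A \emph{Gaussian affine function} is $a(x)=g\cdot x+g_0$, where $(g,g_0)$ is a standard Gaussian vector. We call $\{a\ge0\}$ a \emph{Gaussian halfspace}. When it is written as $\{\theta\cdot x\le t\}$, the normal $\theta$ is uniform, and $t=g_0/|g|$ is independent of $\theta$ with a positive continuous density. The next lemma uses the fact that cutting a measure by such a halfspace increases its discrepancy by only logarithmic factors.

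\begin{lemma}\label{lem:cut}
Let $u$ be a finite signed measure supported in $B(0,2R)$, let $\eta\in(0,\frac12)$, and let $H_1,\ldots,H_p$ be independent Gaussian halfspaces, with $p=O(1)$. Then
\[\E|u(H_1\cap\cdots\cap H_p)|\lesssim\log^{2p}(1/\eta)\cdot\big(N_0(u)+\eta\|u\|_{TV}\big).\]
\end{lemma}
\begin{proof}
Let $a,b$ be independent Gaussian affine functions. We use three comparisons, the last one uniformly in $r\in\R$:
\begin{equation}\label{eq:three}
|u(\R^q)|\lesssim N_0(u),\qquad N_0(u)\lesssim\E|u(\{a\ge0\})|,\qquad\E|u(\{a\ge r\})|\lesssim N_0(u).
\end{equation}
The first holds because $D_u(\theta,t)=u(\R^q)$ for $t\in[2R,3R]$. The second holds because the density of $g_0/|g|$ is bounded below on $[-3R,3R]$. For the third, the offset $(g_0-r)/|g|$ has density at most $\E|g|$, and offsets outside $[-3R,3R]$ give the value $0$ or $u(\R^q)$.

It suffices to prove
\begin{equation}\label{eq:wedge}
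\E|u(\{a\ge0\}\cap\{b\ge0\})|\lesssim\log^2(1/\eta)N_0(u)+\eta\|u\|_{TV}.
\end{equation}
Indeed, let $M(u)=N_0(u)+\eta\|u\|_{TV}$. Then \eqref{eq:wedge} and the second comparison give $\E M(\one_Hu)\lesssim\log^2(1/\eta)M(u)$ for a Gaussian halfspace $H$. We apply this $p$ times and finish with the first comparison.

When $ab\ne0$, we have $4\cdot\one_{a\ge0}\one_{b\ge0}=\sign(ab)+2\cdot\one_{a\ge0}+2\cdot\one_{b\ge0}-1$. By \eqref{eq:three}, it remains to bound $\E|\int\sign(ab)\,du|$. The function $K(y)=\log\frac{1+y}{|1-y|}$ satisfies $\int_0^\infty K(y)\frac{dy}y=\frac{\pi^2}2$. Put $a_\lambda=(a+\lambda b)/\sqrt{1+\lambda^2}$, which is again a Gaussian affine function. The substitution $y=\lambda|b/a|$ gives the pointwise identity
\[\sign(ab)=\frac2{\pi^2}\int_0^\infty\big(\log|a_\lambda|-\log|a_{-\lambda}|\big)\frac{d\lambda}\lambda.\]
Let $f(t)$ be the logarithm of $|t|$ after clipping $|t|$ to $[\eta^2,\eta^{-2}]$. Consider the truncated version
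\[S=\frac2{\pi^2}\int_{\eta^2}^{\eta^{-2}}\big(f(a_\lambda)-f(a_{-\lambda})\big)\frac{d\lambda}\lambda.\]
We have $f(t)=f(-\infty)+\int f'(r)\one_{t\ge r}\,dr$, with $|f(-\infty)|+\int|f'|\lesssim\log(1/\eta)$. By \eqref{eq:three}, $\E|\int f(a_\lambda)\,du|\lesssim\log(1/\eta)N_0(u)$ for each $\lambda$. Thus $\E|\int S\,du|\lesssim\log^2(1/\eta)N_0(u)$.

To bound the truncation error, fix $x\in B(0,2R)$. Then $a(x)$ and $b(x)$ are independent centered Gaussians with the same variance, which lies in $[1,1+4R^2]$. So $\E|f(a_\lambda)-\log|a_\lambda||\lesssim\eta^2$, and clipping contributes an expected error of $O(\eta^2\log(1/\eta))$. Also $K(1/y)=K(y)$, and $\int_0^vK(y)\frac{dy}y\lesssim\min\{1,v\}\le\sqrt v$. The omitted ranges of $\lambda$ therefore contribute $O(\eta)\cdot(|b/a|^{1/2}+|a/b|^{1/2})$, which has expectation $O(\eta)$. Hence $\E|\sign(ab)-S|\lesssim\eta$ at $x$. Integrating against $|u|$ proves \eqref{eq:wedge}.
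\end{proof}

\subsection{From Polytopes to a Matching}\label{sec:match}
We next construct one partition for each dyadic scale. The partitions are not nested, so we control the common refinement of consecutive ones.

\begin{lemma}\label{lem:partition}
Suppose $\mathcal E=1$. There is $V=O(n\log^{O(1)}n)$, with $V\ge n$, such that the following holds for every integer $J\ge1$. There are partitions $\mathcal Q_0,\ldots,\mathcal Q_J$ of $X\cup Y$ such that the cells of $\mathcal Q_j$ have diameter $O(2^j)$, and
\[m_j:=\sum_{Q\in\mathcal Q_j}\ \sum_{Q'\in\mathcal Q_{j-1}}|\sigma(Q\cap Q')|\le V4^{-j}\qquad\text{for }1\le j\le J.\]
\end{lemma}
\begin{proof}
Define a random polytope $P$ as the intersection of $2q$ independent halfspaces $\{\theta\cdot x\le t\}$, one for each signed coordinate vector $e$. The normal $\theta$ is uniform among unit vectors with $|\theta-e|\le\frac1{3\sqrt q}$, and $t$ is independent and uniform in $[\sqrt q,2\sqrt q]$. Every $x\in P$ has $\|x\|_\infty\le2\sqrt q+\frac{|x|}{3\sqrt q}$, and so $|x|\le3q$. Thus
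\[B(0,\sqrt q)\subseteq P\subseteq B(0,R).\]
A \emph{site} is a pair $(j,z)$, with $0\le j\le J$ and $z\in\mathbb Z^q$, whose ball $B(2^jz,2^jR)$ contains a sample point. Each site receives an independent polytope distributed as $2^j(z+P)$. The polytopes of level $j$ cover $X\cup Y$. Fix an order on the sites of each level. Let $Q_{j,z}$ be the polytope of $(j,z)$ minus the earlier polytopes of level $j$. These sets induce $\mathcal Q_j$. For $j\ge1$, put
\[\Delta_{j,z}=\sum_{z'}|\sigma(Q_{j,z}\cap Q_{j-1,z'})|,\qquad\text{so that}\quad m_j=\sum_z\Delta_{j,z}.\]

The sets $Q_{j,z}\cap Q_{j-1,z'}$ are determined by the sites of levels $j$ and $j-1$ whose balls meet the ball of $(j,z)$. These sites have $p=O(1)$ halfspaces in total, and each set is a union of sign patterns of these halfspaces. Rescale space by $2^{-j}$, and let $\sigma_j$ be the rescaled measure. The sets now lie in $B(z,R)$, where $\chi_z=1$. Hence $\Delta_{j,z}$ is at most the sum of $|(\chi_z\sigma_j)(C)|$ over the $2^p$ sign patterns $C$.

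Relative to $z$, each halfspace has a bounded offset and a bounded density in $(\theta,t)$. Its law is therefore at most a constant times that of a Gaussian halfspace. The complement of a Gaussian halfspace is a Gaussian halfspace, up to a boundary that almost surely contains no sample point. So Lemma~\ref{lem:cut} applies to each sign pattern, and
\[\E\Delta_{j,z}\lesssim\log^{O(1)}(1/\eta)\cdot\big(N_z(\chi_z\sigma_j)+\eta\|\chi_z\sigma_j\|_{TV}\big).\]
Rescaling turns $\mathcal E$ into $4^{-j}$, and $\sum_z\|\chi_z\sigma_j\|_{TV}\lesssim n$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:means}
\sum_z(\E\Delta_{j,z})^2\lesssim\log^{O(1)}(1/\eta)\cdot\big(n4^{-j}+\eta^2n^2\big).
\end{equation}

Each $\Delta_{j,z}$ depends on $O(1)$ sites, and each site affects $O(1)$ of these variables. So each $\Delta_{j,z}$ shares sites with at most $D=O(1)$ others. By Markov's inequality, the event $\Delta_{j,z}>4D\,\E\Delta_{j,z}$ has probability at most $\frac1{4D}$. By Theorem~\ref{thm:lll}, some outcome avoids all these events. Fix such an outcome. Since the $\Delta_{j,z}$ are nonnegative integers, \eqref{eq:means} gives
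\[m_j\le\sum_z\Delta_{j,z}^2\lesssim\log^{O(1)}(1/\eta)\cdot\big(n4^{-j}+\eta^2n^2\big).\]
Take $\eta=c/n^2$ for a sufficiently small constant $c>0$. The bound becomes $m_j\le\frac12V4^{-j}+\frac12$, with $V$ as in the statement. As $m_j$ is an integer, either $m_j=0$ or $m_j\le2m_j-1\le V4^{-j}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
If $\mathcal E=0$, then $\sigma=0$ by \eqref{eq:fourier}, and there is nothing to prove. Otherwise rescale so that $\mathcal E=1$. Apply Lemma~\ref{lem:partition} with the least $J$ such that $4^J>V$. Then $J=O(\log n)$ and $m_J=0$.

We match points in rounds $j=J,J-1,\ldots,1$. Call a set \emph{balanced} if it contains equally many unmatched points of $X$ and of $Y$. We maintain that every cell of $\mathcal Q_j$ is balanced at the start of round $j$. This holds at first because $m_J=0$.

In round $j$, consider each set $Q\cap Q'$ with $Q\in\mathcal Q_j$ and $Q'\in\mathcal Q_{j-1}$. Remove from it the fewest unmatched points that leave it balanced. Since $Q$ was balanced, it loses equally many points of $X$ and of $Y$, and we match these to each other arbitrarily. Afterwards every $Q\cap Q'$ is balanced, and hence so is every cell of $\mathcal Q_{j-1}$.

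Let $M_j$ be the number of points matched by the end of round $j$, with $M_{J+1}=0$. Each previously matched point changes the imbalance of one set $Q\cap Q'$ by one. So round $j$ matches at most $m_j+M_{j+1}$ points, and $M_j\le m_j+2M_{j+1}$. Therefore
\[M_j\le\sum_{i\ge j}2^{i-j}\,V4^{-i}\le2V4^{-j}.\]
The pairs formed in round $j$ have length $O(2^j)$, so the round costs $O(V)$. Finally, we match the remaining points within the cells of $\mathcal Q_0$, at cost $O(n)$. The total cost is $O(JV+n)=O(n\log^{O(1)}n)$.
\end{proof}

\subsection{\texorpdfstring{$O(n^{1/2+\eps})$}{O(n\^{}(1/2+eps))}-Approximation Algorithm}
We can now analyze Algorithm~\ref{alg:ms}.
\thmsmall*
\begin{proof}
We may assume $X\ne Y$ and $n\ge2$. Condition on the event of Lemma~\ref{lem:sketch}. The ratio $\cost(\theta^\top\Phi X,\theta^\top\Phi Y)/\cost(\Phi X,\Phi Y)$ lies in $[0,1]$, and its mean is at least $1/T$ by Lemma~\ref{lem:compare}. It is therefore at least $\frac1{2T}$ with probability at least $\frac1{2T}$. So the direction kept by the algorithm achieves this value except with probability $e^{-3}$. In that case, Observation~\ref{obs:rows} gives
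\[W(UX,UY)\ge\frac{W(\Phi X,\Phi Y)}{\sqrt{2T}\,\|\Phi\|}\ge\frac{\SRW_k(X,Y)}{2(10n^2)^{1/q}\sqrt{20qkT}}.\]
Since $2/q\le\eps/2$, the denominator is $O(n^{1/2+\eps})$. The total failure probability is at most $0.2+e^{-3}<\frac13$. The algorithm solves one semidefinite program and sorts $O(T)$ lists, so it runs in polynomial time.
\end{proof}

Combining the algorithms with the instances of Lemma~\ref{lem:reduction}, we obtain:
\corgap*
\begin{proof}
The upper bound follows from Theorems~\ref{thm:large} and~\ref{thm:small}, because $W(UX,UY)\le\PRW_k(X,Y)$. For the lower bound, apply Lemma~\ref{lem:reduction} to one fixed unsatisfiable formula and let $L\to\infty$. Then $d$ is constant and $n=O(L2^{\kappa L})$. The choice $\Omega=\frac kdI$ shows that $n\SRW_k^2\ge\frac k{64d}$, while $n\PRW_k^2\le(2L+5)16^{-L}$. The ratio $\SRW_k/\PRW_k$ is thus at least a constant times $4^L/\sqrt L$, which exceeds $n^{\gamma_k-\eps}$ for large $L$.
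\end{proof}

\section{Conclusion}
For every fixed $k$, the polynomial-time approximation exponent of the projection robust Wasserstein distance between $n$-point samples is $\min\{1/2,2/k\}$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The relaxation of Paty and Cuturi attains this exponent after rounding, and no polynomial-time local search method can improve on it in the worst case.

Our results concern the quadratic cost and equal weights. The lower bound extends at once to arbitrary weights, but the analysis of Algorithm~\ref{alg:ms} uses integer imbalances, so the exponent for weighted samples with $k\le3$ remains open. It would also be interesting to find the exponents for other transport costs, and to identify natural conditions on the data under which a constant factor is achievable.

\end{document}
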